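\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}

\title{Tropical polynomials and diminishing returns in stochastic event graphs and battery swapping stations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether each additional battery brings a swapping station no more than the previous one did when operation times are random. This is a case of the question whether the throughput of a stochastic event graph, or max-plus linear queueing network, is concave in its initial marking. In the early 1990s, concavity was proved for a subclass of the log-concave distribution functions that is built from exponential variables. We prove it for the whole class, which includes the uniform, gamma, Weibull, lognormal, hyperexponential and Pareto laws. The result follows from an exact representation: the systems with all markings can be constructed on one probability space so that every event counter, at every time, is a min-plus polynomial in the marking. Conversely, this representation holds for all roots $F^{1/r}$ of a distribution function $F$ only if $F$ is log-concave. We also show that throughput is not concave for general independent times, by giving a station whose third battery adds more than its second. For log-concave times and arbitrary arrivals, the mean delay of vehicles is jointly convex in the numbers of batteries and chargers, and a greedy rule distributes batteries among stations optimally.
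\end{abstract}

\section{Introduction}

A battery swapping and charging station (BSCS) serves electric vehicles (EVs) from a stock of battery packs (BPs) that it recharges on site. The BPs are expensive, and so the size of the stock is a central design decision. Sloothaak et al.~\cite{Sloothaak} studied the dimensioning of station networks with exponential charging times. Cheng and Yao \cite{ChengYao} examined how optimal charging control depends on the stock and on the charging capacity.

Krivulin and Garg \cite{KG} modeled a BSCS as a linear system in max-plus algebra. For mean interarrival time $a$, constant swapping time $b$, constant charging time $c$ and $m$ BPs, they found the mean cycle time $\max(a,b,(b+c)/m)$. They then posed the problem of distributing BPs among stations, gave an approximate procedure for it, and proposed random charging times and a limited number of chargers for further study. Their throughput $\min(1/a,1/b,m/(b+c))$ is concave in $m$. This law of diminishing returns is what makes the distribution problem tractable, and one would like to keep it when no formula is available.

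The same question arises for buffer places in production lines and for jobs in closed fork--join networks. All these systems are event graphs, and the resources are the tokens of the initial marking \cite{BCOQ}. For constant times, the throughput is a minimum of linear functions of the marking (see \cite{BCOQ}, and \cite{ABG} for more general nets). For random times, concavity is used as a working hypothesis in buffer allocation \cite{GS}, but has been proved only for special distributions.

Anantharam and Tsoucas \cite{AT} and Meester and Shanthikumar \cite{MS} proved it for exponential queues in series. The closest work to ours is that of Baccelli and Liu \cite{BL}. They proved that the counters and the throughput of an event graph are stochastically concave in the marking for a \emph{subclass} of the log-concave distribution functions. Dallery, Liu and Towsley \cite{DLT} obtained the corresponding result for fork--join networks with blocking. The distributions in these works are of PERT type: they come from longest paths in acyclic graphs with independent exponential weights. Such laws and their weak limits are new-better-than-used, so their coefficient of variation is at most one. To our knowledge, it has remained unknown whether concavity holds for all log-concave distribution functions, and whether it can fail at all for independent, identically distributed (i.i.d.) times.

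In this paper, we answer both questions. Our main result, Theorem~\ref{T-main}, states that with log-concave distribution functions all markings can be coupled so that the counters are random tropical polynomials in the marking. Concavity thus holds on every sample path and at every time, for any graph and any external input. Theorem~\ref{T-converse} shows that this property, required of all roots of a distribution function, characterizes log-concavity. Theorem~\ref{T-counter} shows that without log-concavity even the throughput of a single BSCS may fail to be concave.

The difficulty is that random times are attached to token numbers, whereas a change of marking changes which token is being processed at a given moment. In the exponential case, one avoids this by using common Poisson clocks, as in the works above. We replace each clock by a Poisson family of time intervals arranged in stacks. Maxima of Poisson points \cite{Resnick}, random covering intervals \cite{Shepp} and stacks of instructions \cite{DF,Wilson} are known devices. What is new is that together they turn the max-plus dynamics into a min-plus linear equation whose random coefficients do not depend on the marking.

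Section~\ref{S-model} introduces the station model, and Section~\ref{S-prelim} collects preliminary facts. The general results are proved in Section~\ref{S-systems}. Section~\ref{S-station} applies them to the station and gives the counterexample. The distribution of BPs is treated in Section~\ref{S-alloc}, and Section~\ref{S-concl} concludes.

\section{Station Model with Random Operation Times}
\label{S-model}

Consider a station with one swapping unit, $m\ge1$ BPs and $n\ge1$ chargers. All BPs are discharged at time zero. They are put on charge, taken off charge and issued to EVs in the order in which they were received.

\subsection{Recurrence Equations}

Let $x(k)$ be the arrival time of the $k$th EV, $z(k)$ the time when its BP is taken off charge, and $y(k)$ the time when its swap ends. These variables are zero for $k\le0$. With swapping times $\beta_k$ and charging times $\gamma_k$, we have
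\begin{equation}
\begin{aligned}
z(k)&=\max\bigl(z(k-1),\ \max(y(k-m),z(k-n))+\gamma_k\bigr),\\
y(k)&=\max\bigl(x(k),y(k-1),z(k)\bigr)+\beta_k.
\end{aligned}
\label{E-station}
\end{equation}
Each of the sequences $(\beta_k)$ and $(\gamma_k)$ is nonnegative and i.i.d. They are independent of each other and of the nondecreasing sequence $(x(k))$, which is otherwise arbitrary.

If $n\ge m$, then $z(k-n)\le y(k-m)$. Since also $z(k-1)\le y(k-1)$, the system reduces to
\begin{equation}
y(k)=\max\bigl(x(k),y(k-1),y(k-m)+\gamma_k\bigr)+\beta_k.
\label{E-simple}
\end{equation}
For constant $\beta_k$ and $\gamma_k$, this is the model of \cite{KG}.

\subsection{Performance Measures}

We consider the number of swaps by time $t$, the total time that the first $q$ EVs spend at the station, the mean cycle time and the throughput:
\[
N(t)=\#\{k\ge1: y(k)\le t\},\qquad
D_q=\sum_{k=1}^q(y(k)-x(k)),\qquad
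\lambda=\lim_{k\to\infty}\frac{y(k)}k,\qquad \theta=\frac1\lambda .
\]
Our aim is to describe their dependence on $m$ and $n$.

\section{Tropical Polynomials and Log-Concave Distributions}
\label{S-prelim}

\subsection{Min-Plus Polynomials}

Min-plus algebra has $\min$ as addition and $+$ as multiplication. Let $E$ be a finite set and $\Z_+=\{0,1,\ldots\}$. By a \emph{monomial} in $\bm m\in\Z_+^E$ we mean a function $a+\sum_{e\in E}n_em_e$ with $a,n_e\in\Z_+$. A \emph{tropical polynomial} is the minimum of finitely many monomials. The empty minimum is $+\infty$.

A function $f$ from a subset of $\Z_+^E$ to $[0,\infty]$ is called \emph{increasing concave} if, for points in its domain and finitely many weights $p_j>0$ with sum one,
\begin{equation}
\bm m\ge\sum_jp_j\bm m_j
\quad\Longrightarrow\quad
f(\bm m)\ge\sum_jp_jf(\bm m_j).
\label{E-concave}
\end{equation}
Vector inequalities are componentwise. If the last inequality is reversed, $f$ is called \emph{decreasing convex}. Both properties are preserved by nonnegative linear combinations, integration and pointwise limits.

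\begin{lemma}
\label{L-poly}
The minimum of any family of monomials is a tropical polynomial and is increasing concave.
\end{lemma}
\begin{proof}
By Dickson's lemma, the set of coefficient vectors $(a,(n_e))$ has finitely many minimal elements. Since $\bm m\ge\bm0$, the other monomials can be dropped. To verify \eqref{E-concave}, take a monomial that attains the minimum at $\bm m$. It satisfies \eqref{E-concave} and bounds $f$ from above at each $\bm m_j$.
\end{proof}

\subsection{Log-Concave Distribution Functions}

We treat continuous and discrete time together. Fix $\T=\R$ or $\T=\Z$; all times in one model belong to the same $\T$. The distribution function $F$ of a nonnegative $\T$-valued random variable is \emph{log-concave} if $\log F$ is concave on $\{x\in\T:F(x)>0\}$. We write $d$ for the infimum of this set.

This condition is much weaker than log-concavity of a density. On $\R$, it holds for constants, for all laws with a log-concave density, and for lognormal laws (see \cite{BB}). It also holds for any law with an arbitrary atom at $d$ and a nonincreasing density on $(d,\infty)$, because $F$ is then concave on $[d,\infty)$. This covers the hyperexponential and Pareto laws and the gamma and Weibull laws of shape less than one. It also covers a constant operation time that is prolonged, with some probability, by an exponential repair (or a geometric one, if $\T=\Z$). The class is closed under taking positive powers of $F$.

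The next lemma is the only place where the proof of the main theorem uses log-concavity.

\begin{lemma}
\label{L-measure}
If $F$ is log-concave, there is a $\sigma$-finite measure $\nu$ on $\T^2$ such that, for all $s,x\in\T$ with $x\ge d$,
\begin{equation}
\nu\{(l,h): l<s,\ h>s+x\}=-\log F(x).
\label{E-nu}
\end{equation}
\end{lemma}
\begin{proof}
The function $H=-\log F$ is convex and decreases to zero. For $\T=\R$, define a measure $g$ on $(d,\infty)$ by $g((x,\infty))=-H'(x)$, where $H'$ is the right derivative. Integration gives
\[
H(x)=\int(r-x)^+\,g(dr)
\]
for $x>d$. By right continuity and monotone convergence, this also holds for $x=d$, where both sides may be infinite. Let $\nu$ be the image of $dl\,g(dr)$ under $(l,r)\mapsto(l,l+r)$. The interval $s+x-r<l<s$ has length $(r-x)^+$, which gives \eqref{E-nu}.

For $\T=\Z$, put $g(r)=H(r-1)-2H(r)+H(r+1)\ge0$ for $r>d$. Summing twice gives $H(x)=\sum_r(r-x)^+g(r)$. Let $\nu$ assign mass $g(r)$ to each point $(l,l+r+1)$. There are $(r-x)^+$ integers $l$ with $s+x-r-1<l<s$, and \eqref{E-nu} follows again.
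\end{proof}

\section{Stochastic Event Graphs}
\label{S-systems}

Let $(V,E)$ be a finite directed graph, with loops and parallel arcs allowed. We write $e:j\to i$ for an arc from $j$ to $i$. A \emph{marking} $\bm m\in\Z_+^E$ puts $m_e$ tokens on arc $e$ at time zero. It is \emph{live} if every directed cycle carries a token. The time $x_i(k)$ of the $k$th event at vertex $i$ is zero for $k\le0$, and for $k\ge1$ obeys the max-plus linear equation
\begin{equation}
x_i(k)=\max\Bigl(x_i(k-1),\ w_i(k),\ \max_{e:j\to i}\bigl(x_j(k-m_e)+\tau_e(k)\bigr)\Bigr).
\label{E-dater}
\end{equation}
The \emph{inputs} $w_i(k)\in\T$ are nonnegative and nondecreasing in $k$, with an arbitrary joint law. They are zero unless specified. The \emph{holding times} $\tau_e(k)\in\T$ are nonnegative, mutually independent and independent of the inputs, and $\tau_e(k)$ has distribution function $F_e$.

For a live marking, the arcs with $m_e=0$ form an acyclic graph. We number the vertices so that these arcs go from smaller to larger numbers. Then \eqref{E-dater} can be evaluated in the lexicographic order of $(k,i)$.

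For $t\in\T$, define the \emph{counters}
\[
N_i(t)=N_i(t;\bm m)=\#\{k\ge1:x_i(k)\le t\},\qquad W_i(t)=\#\{k\ge1:w_i(k)\le t\}.
\]
They take values in $\Z_+\cup\{\infty\}$ and vanish for $t<0$.

\subsection{Construction of Holding Times}

Let $F$ be log-concave, with $d$ and $\nu$ as in Lemma~\ref{L-measure}. Let $\Pi$ be a Poisson process on $\Z_+\times\T^2$ whose intensity is the product of the counting measure and $\nu$. Multiple points are allowed. A point $(u,l,h)$ is thought of as a time interval from $l$ to $h$, stored at depth $u$ in a stack located at $l$.

A token that enters at time $s$ takes the top layer of every stack located before $s$. It is held for at least $d$, and until all the intervals it has taken are over. Formally, we put
\[
\operatorname{hold}(\Pi,s)=\sup\bigl(\{d\}\cup\{h-s:(0,l,h)\in\Pi,\ l<s\}\bigr).
\]
The configuration $\operatorname{rest}(\Pi,s)$ is obtained by deleting the points $(0,l,h)$ with $l<s$ and replacing each point $(u,l,h)$ with $u\ge1$ and $l<s$ by $(u-1,l,h)$. Points with $l\ge s$ are unchanged.

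\begin{lemma}
\label{L-step}
For fixed $s\in\T$, the objects $\operatorname{hold}(\Pi,s)$ and $\operatorname{rest}(\Pi,s)$ are independent. The first has distribution function $F$, and the second has the law of $\Pi$.
\end{lemma}
\begin{proof}
They depend on the restrictions of $\Pi$ to the set $\{u=0,\ l<s\}$ and to its complement, respectively, and so are independent. The replacement of points is a bijection from this complement onto the whole space that preserves the intensity. Hence $\operatorname{rest}(\Pi,s)$ has the law of $\Pi$.

Finally, $\operatorname{hold}(\Pi,s)\ge d$. For $x\ge d$, the event $\operatorname{hold}(\Pi,s)\le x$ means that there is no point $(0,l,h)$ with $l<s$ and $h>s+x$. By \eqref{E-nu}, its probability is $F(x)$.
\end{proof}

Now suppose that all $F_e$ are log-concave, with left endpoints $d_e$. Take corresponding processes $\Pi_e$, independent of each other and of the inputs. \emph{The same processes and inputs are used for all markings.}

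Given a live marking, set $\Pi_e^0=\Pi_e$ and evaluate \eqref{E-dater} in lexicographic order. When the pair $(k,i)$ is reached, the entry time $s_e(k)=x_j(k-m_e)$ is already known for every arc $e:j\to i$. For each of these arcs in turn, we define
\begin{equation}
\tau_e(k)=\operatorname{hold}(\Pi_e^{k-1},s_e(k)),\qquad
\Pi_e^k=\operatorname{rest}(\Pi_e^{k-1},s_e(k)).
\label{E-construction}
\end{equation}
These holding times depend on the marking, but their joint law does not.

\begin{lemma}
\label{L-law}
For each live marking, the variables $\tau_e(k)$ in \eqref{E-construction} are mutually independent, are independent of the inputs, and have distribution functions $F_e$.
\end{lemma}
\begin{proof}
The holding times are generated in a deterministic order. Let $\mathcal F_q$ be the $\sigma$-field generated by the inputs and the first $q$ holding times. We claim that after $q$ steps the family of current configurations, one for each arc, is independent of $\mathcal F_q$ and has the law of $(\Pi_e)_{e\in E}$. This is true for $q=0$.

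Assume it for $q$, and let the next step concern arc $e$. Its entry time is $\mathcal F_q$-measurable, so conditionally on $\mathcal F_q$ we may apply Lemma~\ref{L-step} with a fixed $s$. The conditional law of the new holding time and the new family of configurations is therefore the product of $F_e$ and the law of the original family. This product does not depend on the conditioning. Thus the claim holds for $q+1$, and the new holding time has distribution function $F_e$ and is independent of $\mathcal F_q$.
\end{proof}

There are countably many markings, so with probability one the construction gives finite times for all of them at once.

\subsection{Min-Plus Equation for Counters}

For $e\in E$ and $t\in\T$, define the random set
\[
P_e(t)=\{(0,t-d_e)\}\cup\{(u,l):(u,l,h)\in\Pi_e\text{ for some }h>t\}.
\]
It does not depend on the marking. Let $\chi(l)=1$ for $l\ge0$ and $\chi(l)=0$ otherwise.

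\begin{lemma}
\label{L-counter}
Under the construction \eqref{E-construction}, for every live marking and all $i\in V$ and $t\in\T$,
\begin{equation}
N_i(t)=\min\Bigl(W_i(t),\ \min_{e:j\to i}\ \min_{(u,l)\in P_e(t)}\bigl(u+\chi(l)m_e+N_j(l)\bigr)\Bigr).
\label{E-counter}
\end{equation}
\end{lemma}
\begin{proof}
Fix $e:j\to i$ and count the tokens that enter this arc by time $l$:
\[
S_e(l)=\#\{k\ge1:s_e(k)\le l\}=\chi(l)m_e+N_j(l).
\]
The entry times are nondecreasing, so $s_e(k)>l$ if and only if $k>S_e(l)$. The stack at $l$ is therefore untouched by the first $S_e(l)$ tokens and loses one layer to each later token. Consequently, a point $(u,l,h)$ of the original process $\Pi_e$ is taken by token number $S_e(l)+u+1$, and by no token if $S_e(l)=\infty$.

It follows that $s_e(k)+\tau_e(k)>t$ if and only if either $k>S_e(t-d_e)$, or $k=S_e(l)+u+1$ for some $(u,l,h)\in\Pi_e$ with $h>t$. Hence
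\begin{equation}
\min\{k\ge1:s_e(k)+\tau_e(k)>t\}=1+\min_{(u,l)\in P_e(t)}(u+S_e(l)).
\label{E-first}
\end{equation}

By \eqref{E-dater}, $x_i(k)$ is the largest of the numbers $w_i(k')$ and $s_e(k')+\tau_e(k')$ over $1\le k'\le k$ and arcs $e$ into $i$. The least $k\ge1$ with $x_i(k)>t$, which is $N_i(t)+1$, is thus the minimum of $W_i(t)+1$ and the numbers \eqref{E-first}.
\end{proof}

For constant holding times, the processes $\Pi_e$ are empty, and \eqref{E-counter} is the classical counter equation of a timed event graph \cite{BCOQ}.

\subsection{Polynomial Representation and Concavity}

We now solve \eqref{E-counter} and obtain the main result.

\begin{theorem}
\label{T-main}
Let all distribution functions $F_e$ be log-concave. Then the systems \eqref{E-dater} for all live markings can be defined on one probability space, with common inputs, so that the following holds with probability one. For every vertex $i$ and time $t$, the counter $N_i(t;\bm m)$ coincides on the set of live markings with a tropical polynomial in $\bm m$. In particular, it is increasing concave.
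\end{theorem}
\begin{proof}
We use \eqref{E-construction}, which gives each system its correct law by Lemma~\ref{L-law}.

A \emph{chain} of length $r\ge0$ from $(i,t)$ consists of vertices $i_0=i,i_1,\ldots,i_r$, times $t_0=t,t_1,\ldots,t_r$, arcs $e_q:i_q\to i_{q-1}$ and integers $u_q$ such that $(u_q,t_q)\in P_{e_q}(t_{q-1})$ for $q=1,\ldots,r$. Its \emph{weight} is
\[
W_{i_r}(t_r)+\sum_{q=1}^r\bigl(u_q+\chi(t_q)m_{e_q}\bigr).
\]
The set of chains does not depend on $\bm m$, and each weight is either a monomial in $\bm m$ or identically infinite. By Lemma~\ref{L-poly}, it suffices to show that, for each live marking, $N_i(t)$ is the least weight of a chain from $(i,t)$.

Fix such a marking. By \eqref{E-counter}, along any chain we have
\[
N_{i_{q-1}}(t_{q-1})\le u_q+\chi(t_q)m_{e_q}+N_{i_q}(t_q),\qquad N_{i_r}(t_r)\le W_{i_r}(t_r).
\]
So $N_i(t)$ does not exceed any weight. This also settles the case $N_i(t)=\infty$.

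For finite $N_i(t)$, we find a chain of weight $N_i(t)$ by lexicographic induction on the pair $(N_i(t),i)$, for all $t$ simultaneously. The minimum in \eqref{E-counter} is attained, since its finite terms are nonnegative integers. If it is attained at $W_i(t)$, take the chain of length zero. Otherwise,
\[
N_i(t)=u+\chi(l)m_e+N_j(l)
\]
for some $e:j\to i$ and $(u,l)\in P_e(t)$. If $l<0$, then $N_j(l)=W_j(l)=0$, and this single step is the required chain.

Let $l\ge0$. If $m_e>0$, then $N_j(l)<N_i(t)$. If $m_e=0$, then $N_j(l)\le N_i(t)$ and $j<i$. In both cases, the induction hypothesis gives a chain of weight $N_j(l)$ from $(j,l)$. Putting the step along $e$ in front of it completes the proof.
\end{proof}

The following consequences concern only the laws of the individual systems, and so do not depend on the coupling.

\begin{corollary}
\label{C-main}
If all $F_e$ are log-concave, the following statements hold on the set of live markings.
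\begin{enumerate}
\item[(i)] For any nondecreasing concave $\Psi:[0,\infty]^q\to[0,\infty]$ and any vertices and times, the function $\E\Psi(N_{i_1}(t_1;\bm m),\ldots,N_{i_q}(t_q;\bm m))$ is increasing concave.
\item[(ii)] For all $i$ and $q$, the function $\E\sum_{k=1}^q x_i(k)$ is decreasing convex in $\bm m$.
\item[(iii)] Let the input vectors $(w_i(k))_{i\in V}$ be partial sums of i.i.d.\ nonnegative vectors, and let these vectors and all holding times have finite means. Then $x_i(k)/k$ converges with probability one to a constant $\lambda_i(\bm m)$, and the throughput $1/\lambda_i(\bm m)$ is increasing concave.
\end{enumerate}
\end{corollary}
\begin{proof}
Use the coupling of Theorem~\ref{T-main}. A nondecreasing concave function of increasing concave functions is increasing concave, which gives (i). For (ii), we write
\begin{equation}
\sum_{k=1}^qx_i(k)=\int_0^\infty(q-N_i(t))^+\,dt,
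\label{E-sum}
\end{equation}
with a sum over $t\in\Z_+$ in discrete time. The integrand is decreasing convex in $\bm m$.

The existence of the limit in (iii) is standard \cite{BCOQ}, and we recall the argument. Delete the vertices from which $i$ cannot be reached, and put $\mu=1+\sum_em_e$. Let $\bm v(k)$ list $w_j(k),x_j(k),\ldots,x_j(k-\mu+1)$ for all remaining $j$, with $\bm v(0)$ consisting of zeros. After substitution along the arcs with $m_e=0$, equation \eqref{E-dater} takes the max-plus form $\bm v(k)=\bm A(k)\bm v(k-1)$. The matrices $\bm A(k)$ are i.i.d., each row has a finite entry, and the finite entries are nonnegative and integrable.

The largest entry of a max-plus matrix product is subadditive. By Kingman's theorem \cite{Kingman}, the largest entry $\|\bm v(k)\|$ of $\bm v(k)$, divided by $k$, converges to a finite constant with probability one. Since $x_i(k)\le\|\bm v(k)\|\le x_i(k+\mu)$, the ratio $x_i(k)/k$ has the same limit $\lambda_i(\bm m)$. Inversion gives $N_i(t;\bm m)/t\to1/\lambda_i(\bm m)\in(0,\infty]$, and concavity passes to the limit.
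\end{proof}

As an illustration, consider a production line with $B_i$ buffer places between machines $i$ and $i+1$. The start and departure times of job $k$ at machine $i$ satisfy
\[
a_i(k)=\max(b_{i-1}(k),b_i(k-1)),\qquad
b_i(k)=\max(a_i(k)+\tau_i(k),\ b_{i+1}(k-B_i-1)),
\]
where terms that refer to absent machines are omitted. These equations have the form \eqref{E-dater}. Hence the production rate is jointly concave in all buffer sizes whenever the processing times have log-concave distribution functions and finite means.

\subsection{Characterization of Log-Concavity}

For any distribution function $F$ and integer $r\ge1$, the root $F^{1/r}$ is also a distribution function. It describes one of $r$ i.i.d.\ parallel tasks whose joint completion time has distribution function $F$. The next result shows that the log-concave class is the largest class closed under roots for which Theorem~\ref{T-main} holds.

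\begin{theorem}
\label{T-converse}
For the distribution function $F$ of a nonnegative $\T$-valued variable, the following conditions are equivalent.
\begin{enumerate}
\item[(a)] $F$ is log-concave.
\item[(b)] For every $r\ge1$, the conclusion of Theorem~\ref{T-main} holds for all systems \eqref{E-dater} in which every $F_e$ equals $F^{1/r}$.
\item[(c)] For every $r\ge1$, statement (i) of Corollary~\ref{C-main} holds for all these systems.
\end{enumerate}
\end{theorem}
\begin{proof}
We have already proved that (a) implies (b) and that (b) implies (c). Assume (c), and take $x,\delta\in\T$ with $F(x)>0$ and $\delta>0$. Put $G_j=F^{1/r}(x+j\delta)$ for $j=0,1,2$.

Consider a graph with a single arc $0\to1$, marking $m$ and input $w_0(k)=\delta$ for all $k\ge1$. The first $m$ tokens enter the arc at time $0$, and all others at time $\delta$. For an integer $q\ge2$, the function
\[
\psi(m)=\E\min\bigl(qN_1(x+\delta),N_1(x+2\delta),q\bigr)
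=\sum_{j=1}^q\Prob\bigl(N_1(x+\delta)\ge1,\ N_1(x+2\delta)\ge j\bigr)
\]
is concave by (c). With $\sigma_q=1+G_1+\cdots+G_1^{q-1}$, independence gives
\[
\psi(0)=G_0\sigma_q,\qquad \psi(1)=G_1\sigma_q,\qquad \psi(2)=G_1(1+G_2\sigma_{q-1}).
\]
The inequality $\psi(1)-\psi(0)\ge\psi(2)-\psi(1)$ becomes
\[
(G_1-G_0)\sigma_q\ge G_1(G_2-G_1)\sigma_{q-1}.
\]
Since $\sigma_{q-1}/\sigma_q\to1$ as $q\to\infty$, we obtain $G_1-G_0\ge G_1(G_2-G_1)$. Multiplying by $r$ and letting $r\to\infty$ yields
\[
\log F(x+\delta)-\log F(x)\ge\log F(x+2\delta)-\log F(x+\delta).
\]
Thus $\log F$ is midpoint concave where it is finite. Being monotone, it is concave there.
\end{proof}

\section{Application to the Station Model}
\label{S-station}

\subsection{Diminishing Returns for Batteries and Chargers}

\begin{theorem}
\label{T-station}
Let the swapping and charging times in \eqref{E-station} have log-concave distribution functions. For any arrival process, $\E N(t)$ is increasing concave and $\E D_q$ is decreasing convex in $(m,n)$, for all $t$ and $q$. If the interarrival times are i.i.d.\ and all means are finite, then $\theta$ exists and is increasing concave in $(m,n)$.
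\end{theorem}
\begin{proof}
Take four vertices: $1$ and $2$ for the start of charging and the release of a BP, and $3$ and $4$ for the start and the end of a swap. Give vertex $3$ the input $x(k)$, and use the following arcs:
\[
\begin{array}{l|cccccc}
\text{arc}&4\to1&2\to1&1\to2&2\to3&4\to3&3\to4\\\hline
\text{marking}&m&n&0&0&1&0\\
\text{holding time}&0&0&\gamma_k&0&0&\beta_k
\end{array}
\]
The marking is live for $m,n\ge1$, and \eqref{E-dater} becomes \eqref{E-station} with $z=x_2$ and $y=x_4$. Corollary~\ref{C-main} gives the claims on $N(t)$ and $\theta$. The arrival times are common to all markings, so \eqref{E-sum} shows that $D_q$ is decreasing convex on almost every sample path of the coupling.
\end{proof}

\subsection{A Station with Increasing Returns}

We now show that a condition on the distributions is needed even for the throughput of \eqref{E-simple}. Let $\rho$ take the values $1,2,4,8$ with probabilities $\frac12,\frac14,\frac18,\frac18$. For $0<\varepsilon<1/2$, let the charging time have the mixture law
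\begin{equation}
\gamma=\begin{cases}
0&\text{with probability }\varepsilon^4,\\
24-\rho&\text{with probability }\varepsilon^5,\\
24&\text{otherwise.}
\end{cases}
\label{E-gamma}
\end{equation}

\begin{theorem}
\label{T-counter}
Let $\theta(m)$ be the throughput of \eqref{E-simple} with $x(k)=\beta_k=0$ and charging times \eqref{E-gamma}. As $\varepsilon\to0$,
\[
\theta(1)-2\theta(2)+\theta(3)=\frac{\varepsilon^7}{72\cdot24^2}+O(\varepsilon^8).
\]
In particular, for small $\varepsilon$ the third BP adds strictly more throughput than the second.
\end{theorem}
\begin{proof}
Fix $m\in\{1,2,3\}$. We describe the station by a finite Markov chain, expand its stationary means in $\varepsilon$, and compute the coefficients.

\emph{The Markov chain.} Put $R_k=24-\gamma_k$ and
\[
\xi_0(k)=24-y(k-1)+y(k-m),\qquad
\xi_i(k)=y(k-m+i)-y(k-m+i-1),\quad 0<i<m.
\]
Equation \eqref{E-simple} gives
\begin{equation}
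y(k)-y(k-1)=(\xi_0(k)-R_k)^+,\qquad
y(k)-y(k-m)=24-\min(\xi_0(k),R_k).
\label{E-piles}
\end{equation}
We regard $\bm\xi(k)$ as $m$ piles on a circle, with $24$ units in total and $\bm\xi(1)=(24,0,\ldots,0)$. By \eqref{E-piles}, a step moves $\min(\xi_0,R_k)$ units from pile $0$ to the next pile, and then rotates the labels so that the next pile becomes pile $0$.

Let $\pi$ be the limit of the time-averaged laws of this finite chain. It is stationary. With $\varphi(s)=\E\min(s,\rho)$, averaging the second identity in \eqref{E-piles} yields
\[
m/\theta(m)=24-\varepsilon^4\E_\pi\bigl(\xi_0+\varepsilon\varphi(\xi_0)\bigr).
\]
A step is a pure rotation with probability $1-O(\varepsilon^4)$. Hence $\pi$ differs from each of its rotations by $O(\varepsilon^4)$ in total variation. Put $f(\bm\xi)=\sum_i\varphi(\xi_i)-\varphi(24)$ and $X_m=\E_\pi f$. We obtain
\begin{equation}
\theta(m)=\frac m{24}+\frac{\varepsilon^4}{24^2}\bigl(24+\varepsilon\varphi(24)+\varepsilon X_m\bigr)+O(\varepsilon^8).
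\label{E-theta}
\end{equation}
Since $X_1=0$, it remains to prove that $X_3-2X_2=\varepsilon^2/72+O(\varepsilon^3)$.

\emph{The expansion.} Let $U$ be a rotation-invariant function of the piles that does not depend on $\varepsilon$. Denote by $\mathcal A_iU$ its increment when all of pile $i$ is moved to the next pile (a \emph{full move}). Denote by $\mathcal B_iU$ its expected increment when $\min(\xi_i,\rho)$ units are moved (a \emph{partial move}). Stationarity gives $\E_\pi(\mathcal A_0U+\varepsilon\mathcal B_0U)=0$. With $\mathcal A=\sum_i\mathcal A_i$ and $\mathcal B=\sum_i\mathcal B_i$, comparison with the rotations of $\pi$ then gives
\begin{equation}
\E_\pi(\mathcal AU+\varepsilon\mathcal BU)=O(\varepsilon^4).
\label{E-balance}
\end{equation}

From now on, we identify configurations that differ by a rotation. The operator $\mathcal A$ generates the continuous-time chain in which each pile makes full moves at rate one. This chain is absorbed in the state $o$ with a single nonempty pile. Let $\Gamma g(\bm\xi)$ be the expected time integral of $g-g(o)$ along the chain started at $\bm\xi$, so that $\mathcal A\Gamma g=g(o)-g$. Put $L=\mathcal B\Gamma$. Taking $U=\Gamma g$ in \eqref{E-balance}, we get
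\[
\E_\pi g=g(o)+\varepsilon\E_\pi Lg+O(\varepsilon^4).
\]
We apply this to $f$, $Lf$ and $L^2f$. Since $f(o)=0$, the result is
\begin{equation}
X_m=\varepsilon Lf(o)+\varepsilon^2L^2f(o)+O(\varepsilon^3).
\label{E-X}
\end{equation}

\emph{The coefficients.} For $s=0,1,\ldots,8$, the values of $\varphi(s)$ are
$0,1,\frac32,\frac74,2,\frac{17}8,\frac94,\frac{19}8,\frac52$, and $\varphi(s)=\frac52$ for $s\ge8$. With an independent copy $\rho'$ of $\rho$, we find
\begin{gather*}
v=\E\varphi(\rho)=\tfrac{23}{16},\qquad
v_+=\E\varphi(\rho+\rho')=\tfrac{63}{32},\\
v_-=\E\varphi((\rho'-\rho)^+)=\tfrac{17}{32},\qquad
v_0=\E\varphi(\min(\rho,\rho'))=\tfrac{149}{128}.
\end{gather*}
The coefficients in \eqref{E-X} involve only configurations reached from $o$ by full moves and at most two partial moves. The original pile therefore keeps at least $8$ units, and its contribution to $f$ cancels $\varphi(24)$. We describe a configuration by listing the other piles in the order in which they follow this one.

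For $m=2$, a state $s>0$ is absorbed at rate $2$, so $\Gamma f(s)=\varphi(s)/2$. The two partial moves lead from $s$ to $s+\rho$ and $(s-\rho)^+$. Hence $Lf(o)=v/2$ and $\E Lf(\rho')=(v_++v_--2v)/2$, which gives
\[
L^2f(o)=\tfrac12\bigl(\E Lf(\rho')-Lf(o)\bigr)=\frac{v_++v_--3v}4=-\frac{29}{64}.
\]

For $m=3$ and $s>0$, each of the states $(s,0)$ and $(0,s)$ passes to the other at rate one and is absorbed at rate one. The chain thus spends mean time $2/3$ in the state where it starts and $1/3$ in the other, and $\Gamma f(s,0)=\Gamma f(0,s)=\varphi(s)$. The full moves from $(s,t)$ lead to $(t,0)$, $(0,s+t)$ and $(s,0)$, so
\[
\Gamma f(s,t)=\tfrac13\bigl(2\varphi(s)+2\varphi(t)+\varphi(s+t)\bigr).
\]
The partial moves from $(s,0)$ lead to $(s+\rho,0)$ and $((s-\rho)^+,\min(s,\rho))$. Those from $(0,s)$ lead to $(\rho,s)$ and $(0,(s-\rho)^+)$. Therefore $Lf(o)=v$, and
\[
\E Lf(\rho',0)=v_++\tfrac13(2v_-+2v_0-5v),\qquad
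\E Lf(0,\rho')=v_-+\tfrac13(v_+-2v).
\]
It follows that
\[
L^2f(o)=\tfrac23\E Lf(\rho',0)+\tfrac13\E Lf(0,\rho')-v
=\frac{7(v_++v_--3v)+4v_0}9=-\frac{257}{288}.
\]

In $X_3-2X_2$, the terms of order $\varepsilon$ cancel, and the coefficient of $\varepsilon^2$ is $-\frac{257}{288}+\frac{29}{32}=\frac1{72}$. Substitution into \eqref{E-theta} completes the proof.
\end{proof}

The zero times in this example are inessential. A perturbation of the interarrival, swapping and charging times changes $y(k)$ by at most the sum of the absolute perturbations with indices up to $k$. For fixed small $\varepsilon$, the strict inequality therefore persists with small positive interarrival and swapping times, and with a charging time that has a smooth density.

The example also carries over to fork--join networks of single servers. Let $F$ be the distribution function of \eqref{E-gamma}, and let $m$ jobs circulate through $r$ parallel servers:
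\[
z_i(k)=\max(z_i(k-1),\tilde y(k-m))+\gamma_{ik},\qquad \tilde y(k)=\max_{1\le i\le r}z_i(k).
\]
Here the $\gamma_{ik}$ are i.i.d.\ with distribution function $F^{1/r}$, and all variables vanish for $k\le0$. Then $\gamma_k=\max_i\gamma_{ik}$ has the law \eqref{E-gamma}. If $\gamma_{ik}=0$, we have $z_i(k)\le\tilde y(k-1)$, and in any case $z_i(k)\le\tilde y(k-m)+\sum_{j=0}^{m-1}\gamma_{i,k-j}$. Hence
\[
0\le\tilde y(k)-\max\bigl(\tilde y(k-1),\tilde y(k-m)+\gamma_k\bigr)
\le\sum_{i:\,\gamma_{ik}>0}\ \sum_{j=1}^{m-1}\gamma_{i,k-j}.
\]
Since $\Prob(\gamma_{ik}>0)=1-\varepsilon^{4/r}=O(1/r)$, the right side has mean $O(1/r)$. The throughput of this network thus tends to $\theta(m)$, and it is not concave in $m$ for large $r$.

\section{Optimal Distribution of Battery Packs}
\label{S-alloc}

Consider $J$ stations of the form \eqref{E-station}, each with its own arrivals, number of chargers and operation times. Assume that mean swapping times are positive and that a swap at station $i$ earns $r_i>0$. Let $I_i(m)$ be the income of this station with $m$ BPs. It may be measured as $r_i\E N(T)$ for a fixed horizon $T$, or as $r_i\theta$ under the last assumption of Theorem~\ref{T-station}. The problem of \cite{KG}, extended to these stations, is to distribute $M\ge J$ BPs so as to attain
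\begin{equation}
\max\bigl\{I_1(m_1)+\cdots+I_J(m_J):\ m_1+\cdots+m_J=M,\ m_i\in\{1,2,\ldots\}\bigr\}.
\label{E-alloc}
\end{equation}
Theorem~\ref{T-station} makes the classical method of marginal allocation \cite{Fox} exact.

\begin{corollary}
Let all swapping and charging times have log-concave distribution functions. Give one BP to each station, and then repeatedly give the next BP to a station with the largest increment $I_i(m_i+1)-I_i(m_i)$. The resulting distribution solves \eqref{E-alloc} for every $M$.
\end{corollary}
\begin{proof}
The income of any feasible distribution is $\sum_iI_i(1)$ plus a sum of $M-J$ increments with distinct index pairs $(i,m)$. By Theorem~\ref{T-station}, the increments of each station are nonincreasing in $m$. The rule therefore selects the $M-J$ largest of all increments.
\end{proof}

Without log-concavity, the rule can fail. Take the station of Theorem~\ref{T-counter}, whose first two increments satisfy $\Delta_1<\Delta_2$. Add a deterministic station whose first two increments both equal a number strictly between $\Delta_1$ and $(\Delta_1+\Delta_2)/2$. For $M=4$, the rule gives both spare BPs to the deterministic station, although giving both to the other station earns more.

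\section{Conclusions}
\label{S-concl}

We have shown that a stochastic max-plus system with log-concave holding time distribution functions has a min-plus linear description in which the randomness does not depend on the marking. Its counters are then tropical polynomials. This extends the concavity theorems of \cite{BL,DLT} from PERT distributions to the whole log-concave class, and no larger class closed under roots has the same property. For swapping stations, it gives diminishing returns in batteries and chargers and an exact rule for distributing batteries. For general distributions, both can fail.

Two questions remain open. First, Theorem~\ref{T-converse} concerns counters, and we have not determined the exact class of distributions for which the long-run throughput alone is always concave. Second, the method needs BPs to keep their order. A station that issues whichever BP is ready first is not described by \eqref{E-dater} and calls for a different argument.

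\end{document}
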